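# Local Cuts and Angle Folding: An Additive Approximation Scheme for AC Optimal Power Flow on Planar Networks with Angle Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted nonlinear cuts convexify the AC power flow equations one line at a time. This paper applies the same idea to neighborhoods of bounded radius and links them through the angle variables of the QC relaxation. On planar networks, every point of the resulting relaxation can be rounded to an AC solution of the same expected cost that meets all voltage, angle, thermal, and generator limits exactly. Only the loads change, at each bus by at most $\varepsilon$ times the rating of its lines in expectation. The radius is polynomial in $1/\varepsilon$ and independent of the number of buses. We assume that the buses share a lower voltage bound, and that the angle limits leave room around zero along every path of a fixed length. If the ratios between the limits are polynomially bounded, a linear program of polynomial size has the same guarantee for each fixed $\varepsilon$. When imbalances are priced, this gives an additive approximation scheme. The angle variables cannot be dropped, even if the semidefinite constraint is added.

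## Nomenclature

| Symbol | Meaning |
|---|---|
| $N,\ E,\ n$ | Buses, lines, number of buses |
| $V_i=v_ie^{\mathbf i\theta_i}$ | Voltage, with $\theta_{ij}=\theta_i-\theta_j$ |
| $W_{ij}$ | Variable standing for $V_iV_j^*$ |
| $Y_{ij},\ S_{ij},\ s^u_{ij}$ | Admittance, power flow, and rating of a line |
| $S^g_i,\ S^d_i,\ \Delta_i$ | Generation, load, and load change |
| $C_i,\ s^{\rm tot}$ | Total rating at bus $i$, and in the network |
| $\ell_{ij},\ D,\ h,\ \kappa$ | Margin parameters (Section 2) |

## 1 Introduction

Coffrin, Hijazi, and Van Hentenryck [1] strengthened the semidefinite (SDP) relaxation [2] of AC Optimal Power Flow (AC-OPF) in three ways. They intersected it with the Quadratic Convex (QC) relaxation [3], tightened the bounds, and added lifted nonlinear cuts (LNC). This brought half of their open test cases below a 1% optimality gap. Other cuts and tightening methods have also been studied [5, 6].

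Can such a program reach any prescribed accuracy at polynomial cost? Exactness theorems need a radial network or other special structure [7]. The approximation of Bienstock and Muñoz [8] is exponential in the treewidth, which can be of order $\sqrt n$ on a planar network. Some tolerance is also to be expected, because exact feasibility is NP-hard on trees [9] and strongly NP-hard in general [10].

This paper gives a positive answer for planar networks, with the tolerance placed on the loads. Losses, reactive power, variable voltage magnitudes, congestion, and nonconvex costs are all allowed. We assume a common lower voltage bound, upper bounds at most twice as large, and phase angle difference (PAD) intervals with zero in their interior. A parameter $h$ measures the longest chain of nearly rigid lines. Under these assumptions, the paper

1. proves that cuts on neighborhoods of radius $O(h^2\varepsilon^{-7/2})$ suffice to round any relaxed point, at the same expected cost, to an exact AC solution whose loads change by at most $\varepsilon C_i$ in expectation (Theorem 4.3);
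2. obtains the same guarantee from a linear program, even when lines cross a bounded number of times, with polynomial size for fixed $\varepsilon$ and $h$ and polynomially bounded ratios of limits (Theorem 4.5);
3. bounds the optimality gap by $2\varepsilon\Lambda s^{\rm tot}$ when load changes are worth at most $\Lambda$ per unit, and finds a feasible point within this gap in expectation when imbalances are priced (Corollary 4.6);
4. shows that the angle variables, the bound on crossings, and, in the presence of crossings, the bound on $h$ are necessary (Section 5).

The obstacle is that angles accumulate along paths. Solutions of two large areas can disagree along their border by far more than any tie line allows. The main tool is a *folding lemma*, which removes this drift on any graph, with constants independent of the diameter.

The guarantees are asymptotic. Their constants are too large for direct use, and no experiments are reported.

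Section 2 states the model, and Section 3 defines the relaxation. Section 4 proves the guarantees, Section 5 examines their limits, and Section 6 concludes.

## 2 AC Optimal Power Flow

The network is a connected simple graph. As in the main text of [1], shunts, line charging, and transformers are omitted. For both orientations of a line,
$$S_{ij}=Y_{ij}^*\big(v_i^2-v_iv_je^{\mathbf i\theta_{ij}}\big).$$
Angles are real numbers, as in the QC model, so solutions that wind around a cycle are excluded.

**Model 1 (AC-OPF).** Minimize $\sum_i c_i(S^g_i)$ subject to
$$
\begin{aligned}
&v^l\le v_i\le v^u_i, &&\text{(1a)}\\
&\theta^l_{ij}\le\theta_{ij}\le\theta^u_{ij}, &&\text{(1b)}\\
&|S_{ij}|,\ |S_{ji}|\le s^u_{ij}, &&\text{(1c)}\\
&S^g_i\in G_i, &&\text{(1d)}\\
&S^g_i-S^d_i=\textstyle\sum_j S_{ij}. &&\text{(1e)}
\end{aligned}
$$

The sets $G_i\subset\mathbb C$ are compact and the costs $c_i$ are continuous. Neither need be convex. The optimal value is $\mathrm{OPT}$. Put $C_i=\sum_j s^u_{ij}$ and $s^{\rm tot}=\sum_{E}s^u_{ij}$, so that $\sum_iC_i=2s^{\rm tot}$.

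**Operating Points.** An *operating point* is a triple $(v,\theta,S^g)$ satisfying (1a)–(1d). Its *load change* is
$$\Delta_i=S^g_i-S^d_i-\sum_jS_{ij}.$$
It is thus exactly feasible for the loads $S^d+\Delta$. The change may be nonzero at any bus, including one that had no load.

**Assumptions.** The following hold throughout.

- **(A1)** All buses have the same lower bound $v^l>0$, and $v^u_i\le2v^l$. We rescale so that $v^l=1$.
- **(A2)** Every line has $s^u_{ij}>0$ and $-\pi/2\le\theta^l_{ij}<0<\theta^u_{ij}\le\pi/2$.

**Bound Tightening.** We apply two reductions that preserve the feasible set. The first comes from the identity
$$|S_{ij}|^2=|Y_{ij}|^2v_i^2\Big((v_i-v_j)^2+4v_iv_j\sin^2\tfrac{\theta_{ij}}2\Big).\tag{2}$$
Since $v\ge1$, we may narrow each PAD interval until
$$2|Y_{ij}|\sin(|\theta|/2)\le s^u_{ij}\qquad\text{for all }\theta\in[\theta^l_{ij},\theta^u_{ij}].\tag{3}$$
Second, we intersect $G_i$ with the square $Q_i$ of center $S^d_i$ and half-side $C_i$. Every operating point then satisfies
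$$|\Delta_i|\le(1+\sqrt2)C_i\le\tfrac52C_i.\tag{4}$$

**Margins.** After this tightening, choose *margins* $\ell_{ij}>0$ with $[-\ell_{ij},\ell_{ij}]\subseteq[\theta^l_{ij},\theta^u_{ij}]$. Let $D$ be an upper bound on all the numbers $-\theta^l_{ij}$, $\theta^u_{ij}$, and $v^u_i-1$. Let $h$ be a positive integer such that
$$\text{every path of } h \text{ lines has total margin at least } D.\tag{5}$$
With $\kappa=D/\min\ell_{ij}$, the value $h=\lceil\kappa\rceil$ always works. It can be much smaller if the lines with tiny margins are scattered.

Since $x\le\frac98\cdot2\sin(x/2)$ on $[0,\pi/2]$, inequality (3) gives
$$|Y_{ij}|\ell_{ij}\le\tfrac98s^u_{ij}.\tag{6}$$

To *shrink* a profile by $\eta\in(0,1]$ is to replace it with $v'=1+(1-\eta)(v-1)$ and $\theta'=(1-\eta)\theta$.

**Lemma 2.1.** *If a line satisfies (1a)–(1c), then its flows after shrinking satisfy*
$$|S'_{ij}|\le(1-\tfrac34\eta)s^u_{ij},\qquad |S'_{ij}-S_{ij}|\le6\eta s^u_{ij}.$$

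The proof is in Appendix A.

## 3 Convex Relaxations with Local Cuts

The SDP relaxation replaces $V_iV_j^*$ with an entry of a matrix $W\succeq0$. The QC relaxation keeps $v$ and $\theta$ and ties them to $W$ by convex envelopes. For a single line with voltage and PAD bounds, the LNC complete the description of the convex hull in the $W$ variables [4]. We take convex hulls over larger sets of buses.

**Local Hulls.** A *region* is a set $B\subseteq N$. A bus is *interior* to $B$ if it and all its neighbors lie in $B$. A *local solution* on $B$ satisfies (1a)–(1d) on the buses and lines inside $B$, and (1e) at the interior buses. It has *tolerance* $\xi$ if (1e) is weakened to $|\Delta_i|\le\xi C_i$.

Each local solution defines a vector $(v,\theta,S^g,W,z)$. Here $z_i=c_i(S^g_i)$, and $W$ has an entry for each bus and each line of $B$. Let $H_B$ be the convex hull of these vectors for $\xi=0$. A *local cut* is a convex constraint valid for $H_B$.

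**Model 2 (Local Cut Relaxation).** Given a family $\mathcal B$ of regions covering $N$, minimize $\sum_iz_i$ subject to (1b) and
$$(v,\theta,S^g,W,z)|_B\in H_B\qquad\text{for all }B\in\mathcal B.$$

Its value is at most $\mathrm{OPT}$. It implies the LNC and the QC envelopes on every line inside a region. The constraint $W\succeq0$ may be added, but the guarantees below do not need it.

**Padding.** Consider a partition of $N$ into *areas*. Let $d_i$ be the least number of lines on a path from $i$ to a bus outside its area. We say that $\mathcal B$ has *padding* $r$ if there is a random partition, each of whose areas lies in a member of $\mathcal B$, such that
$$\Pr[d_i\le t]\le t/r\qquad\text{for all }i\in N,\ t\ge0.\tag{7}$$
Balls and diameters are measured in numbers of lines. We use two known results.

**Fact 3.1** ([11]; see also [12]). *There is an absolute constant $\beta$ such that, for every $r\ge1$, every planar graph has a random partition satisfying (7) whose parts have diameter at most $\beta r$ in the graph.*

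Hence the balls of radius $\beta r$ in a planar network have padding $r$.

A *layering* numbers the buses with integers so that neighbors differ by at most one.

**Fact 3.2** ([13]). *A graph drawn in the plane with at most $\chi$ crossings per edge has a layering and a tree decomposition in which each bag has at most $6(\chi+1)$ vertices from each layer.*

The construction in [13] takes polynomial time, given the drawing. Call a union of $2r$ consecutive layers a *band*. Cutting the layers into bands at a uniformly random offset gives (7), so the bands have padding $r$.

## 4 Rounding the Relaxation

### 4.1 An Illustrative Example

Let an area be a large square grid. Suppose that its relaxed point is the average of two solutions. In one, the angle rises by $\delta$ per column, and in the other it falls by $\delta$ per column. The average is flat, so it is compatible with flat angles outside the area. Neither solution is compatible with them, since each drifts by $\delta$ times the width of the area.

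Now alternate the two solutions in strips of $t$ columns, shifting each strip so that the angles join up. The PAD limits still hold, and the drift is at most $t\delta$. All but a fraction $1/t$ of the buses see one of the two solutions unchanged. The next lemma does this for an arbitrary mixture on an arbitrary graph.

### 4.2 Angle Folding

**Lemma 4.1 (Folding).** *Let $\theta$ be a finitely supported random angle vector on $A\subseteq N$, with mean $\bar\theta$, that satisfies (1b) on the lines inside $A$. Let $T>0$, and choose $m$ with $2^{-m}\operatorname{Var}\theta_i\le T^2$ for all $i$. From $2^m$ independent copies $\theta^a$, one can construct a random vector $\psi$ and labels $a(i)$ such that:*

1. *$\psi$ satisfies (1b) on the lines inside $A$;*
2. *$\mathbb E(\psi_i-\bar\theta_i)^2\le4T^2$ for every $i$;*
3. *each label $a(i)$ is uniform and independent of the copies;*
4. *for every $i$ and $R$, with probability at least $1-4DR/T$, all buses $j$ within $R$ lines of $i$ inside $A$ satisfy*
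$$a(j)=a(i),\qquad \psi_j-\psi_i=\theta^{a(i)}_j-\theta^{a(i)}_i.$$

*Proof.* Let $\omega_T$ be the triangular wave with period $4T$, slopes $\pm1$, and range $[-T,T]$. For a phase $U$ uniform on $[0,4T)$, define
$$F(x,y)=\frac{x+y}2+\omega_T\Big(\frac{x-y}2+U\Big).$$
On a rising piece of the wave, $F$ equals $x$ plus a constant. On a falling piece, it equals $y$ plus a constant. Thus $F$ is nondecreasing in both arguments, and $F(x+b,y+b)=F(x,y)+b$. It follows that
$$x_i\le x_j+b\ \text{ and }\ y_i\le y_j+b\quad\Longrightarrow\quad F(x_i,y_i)\le F(x_j,y_j)+b.$$
Applying $F$ bus by bus, with one common phase, therefore preserves (1b).

Place the copies at the leaves of a complete binary tree of depth $m$. At a node of depth $t$, combine the vectors of the two children using a fresh phase and the amplitude $T_t=(4/3)^tT$. Let $\psi$ be the vector at the root, which has depth $0$. This proves item 1.

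To define $a(i)$, descend from the root. Take the first child if the wave is rising at bus $i$, and the second otherwise.

Fix $i$, and consider the argument $(x_i-y_i)/2+U$ at each node, modulo the period. Reveal the copies first, and then the phases from the leaves upward. Each argument is uniform given everything revealed before it. Hence these arguments are uniform, mutually independent, and independent of the copies. This proves item 3.

Unrolling the recursion writes $\psi_i$ as the average of the copies plus one wave term per node. A node of depth $t$ has weight $2^{-t}$, and its wave term has mean zero and variance $T_t^2/3$. Therefore
$$\mathbb E(\psi_i-\bar\theta_i)^2\le T^2+\sum_{t\ge0}2^t\,4^{-t}\,\frac{T_t^2}3=T^2+\frac{T^2}3\sum_{t\ge0}\Big(\frac89\Big)^t=4T^2,$$
which is item 2.

At every node, both inputs satisfy (1b), so $(x-y)/2$ changes by at most $D$ across a line. Suppose that, at each node on the descent of $i$, the argument is more than $DR$ from every corner of the wave. Then every bus within $R$ lines of $i$ lies on the same linear piece at each of these nodes. This gives both equalities in item 4.

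The node visited at depth $t$ is determined by the arguments of its ancestors, so its own argument is uniform. That argument lies within $DR$ of a corner with probability at most $DR/T_t$. These probabilities sum to at most $4DR/T$. ∎

The amplitudes grow fast enough to make the corner probabilities summable, and slowly enough for averaging to keep the variance bounded. This is why the initial variance affects only the number of copies.

### 4.3 Joining the Areas

**Theorem 4.2.** *Consider any network satisfying (A1) and (A2). Let $k$ be a positive integer, and let $\mathcal B$ have padding $r\ge96h^2k^7$. Let $\bar\theta$ satisfy (1b). Suppose that each $B\in\mathcal B$ carries a finitely supported distribution $\mu_B$ of local solutions of tolerance $\xi$, with*
$$\mathbb E_{\mu_B}\theta_i=\bar\theta_i,\qquad \mathbb E_{\mu_B}c_i(S^g_i)=\bar z_i\qquad(i\in B).$$
*Then there is a random operating point such that, at every bus,*
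$$\mathbb E\,c_i(S^g_i)=\bar z_i,\qquad \mathbb E|\Delta_i|\le\Big(\xi+\frac{20}{k^2}\Big)C_i.$$

*Proof.* Set
$$\eta=k^{-2},\qquad R=4hk,\qquad T=DRk^2,\qquad L=12hRk^4.$$
Then $4DR/T=4\eta$ and $2L/r\le\eta$. Let $\operatorname{dist}$ be the shortest-path distance with line lengths $\ell_{ij}$. By (5),
$$\operatorname{dist}(i,j)\ge D\lfloor t/h\rfloor\quad\text{if $i$ and $j$ are at least $t$ lines apart.}\tag{8}$$
The distance to an empty set is infinite.

*Step 1: generation.* Draw the random partition. For each area $A$, choose a region $B\supseteq A$ and draw independent local solutions from $\mu_B$. Apply Lemma 4.1 to their angles on $A$.

Each bus $i$ now has an angle $\psi_i$ and a *selected solution* $a(i)$. Give it the generation of that solution. By item 3 of the lemma, the selected solution has law $\mu_B$. Hence (1d) holds and $\mathbb E\,c_i(S^g_i)=\bar z_i$.

*Step 2: angles.* Let $\rho_i$ be the distance, in $\operatorname{dist}$, from $i$ to the complement of its area. Define
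$$\tilde\theta_i=\operatorname{median}\big(\bar\theta_i-\tfrac12\eta\rho_i,\ \psi_i,\ \bar\theta_i+\tfrac12\eta\rho_i\big),\qquad \theta_i=(1-\eta)\tilde\theta_i.$$
We claim that on every line
$$\theta^l_{ij}-\eta\ell_{ij}\le\tilde\theta_{ij}\le\theta^u_{ij}+\eta\ell_{ij}.\tag{9}$$
If there is only one area, then $\tilde\theta=\psi$ and (9) is clear. Otherwise, there are two kinds of lines.

- On a line inside an area, $|\rho_i-\rho_j|\le\ell_{ij}$, so all three arguments of the median satisfy (9). The median is monotone and commutes with shifts, so it satisfies (9) too.
- On a line between areas, $\rho_i,\rho_j\le\ell_{ij}$, so $|\tilde\theta_{ij}-\bar\theta_{ij}|\le\eta\ell_{ij}$.

The interval in (9) lies in $(1+\eta)[\theta^l_{ij},\theta^u_{ij}]$. Since $(1-\eta)(1+\eta)\le1$, the angles $\theta$ satisfy (1b).

*Step 3: magnitudes.* Call a line *intact* if its ends lie in one area and select the same solution, and $\theta_{ij}$ is $1-\eta$ times the angle difference in that solution. Let $Z$ be the set of ends of the other lines. Define
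$$v_i=1+\min\Big\{(1-\eta)\big(v_i^{a(i)}-1\big),\ \frac{\operatorname{dist}(i,Z)}{3k}\Big\}.\tag{10}$$
Then (1a) holds. A line that is not intact has $v_i=v_j=1$, so it satisfies (1c) by (2) and (3).

On an intact line, let $v'$ and $S'$ belong to the selected solution shrunk by $\eta$. We have $v_i\le v'_i$, $v_j\le v'_j$, and
$$|v_i-v_j|\le\max\{|v'_i-v'_j|,\ \ell_{ij}/(3k)\}.$$
Using (2), the bound $v_i\le2$, Lemma 2.1, and (6), we obtain
$$|S_{ij}|^2\le|S'_{ij}|^2+\tfrac49\eta|Y_{ij}|^2\ell_{ij}^2\le\big(1-\tfrac34\eta+\tfrac9{16}\eta\big)(s^u_{ij})^2\le(s^u_{ij})^2.$$
The same holds for $S_{ji}$. Every outcome is therefore an operating point.

*Step 4: load changes.* Call bus $i$ *regular* if every line with both ends within $R$ lines of $i$ is intact. In that case, $i$ and its neighbors are at least $R-1\ge3hk$ lines from $Z$. By (8), the second term in (10) is at least $D$ at these buses, so the first term attains the minimum.

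A regular bus is interior to its region, and the flows at it are exactly those of its selected solution shrunk by $\eta$. Lemma 2.1 gives
$$|\Delta_i|\le(\xi+6\eta)C_i\qquad\text{if $i$ is regular.}\tag{11}$$

To bound the probability that $i$ is not regular, condition on the partition. Suppose that $d_i\ge L$. Every bus $j$ within $R$ lines of $i$ then lies in the area of $i$, and
$$\rho_j\ge D\Big(\frac{d_i-R}h-1\Big),\qquad |\psi_j-\bar\theta_j|\le|\psi_i-\bar\theta_i|+2DR.$$
Since $d_i\ge L\ge2(R+h)+8hRk^2$, we have
$$\tfrac12\eta\rho_j-2DR\ge\frac{\eta Dd_i}{4h}.$$
So $\tilde\theta_j=\psi_j$ for all these buses unless $|\psi_i-\bar\theta_i|>\eta Dd_i/(4h)$. By Chebyshev's inequality and item 2 of Lemma 4.1, this exception has probability at most
$$4T^2\Big(\frac{4h}{\eta Dd_i}\Big)^2=\Big(\frac{8hRk^4}{d_i}\Big)^2\le\Big(\frac L{d_i}\Big)^2.$$
If the exception does not occur and the event in item 4 does, then $i$ is regular. Hence, for every value of $d_i$, the conditional probability that $i$ is not regular is at most $4\eta+\min\{1,(L/d_i)^2\}$.

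By (7),
$$\mathbb E\min\{1,(L/d_i)^2\}\le\int_0^1\Pr\big[d_i\le L/\sqrt u\,\big]\,du\le\frac{2L}r\le\eta.$$
Thus
$$\Pr[i\text{ is not regular}]\le5\eta.\tag{12}$$
Combining (4), (11), and (12) gives $\mathbb E|\Delta_i|\le(\xi+6\eta+\frac{25}2\eta)C_i$. ∎

### 4.4 Application to Planar Networks

**Theorem 4.3.** *Consider a planar network satisfying (A1) and (A2), and let $0<\varepsilon<1$. Let $\mathcal B$ consist of all balls of a suitable radius $O(h^2\varepsilon^{-7/2})$. For every feasible point of Model 2, there is a random operating point whose expected cost equals the objective value of that point, and which satisfies*
$$\mathbb E|\Delta_i|\le\varepsilon C_i\qquad\text{at every bus.}$$

*Proof.* Take $k=\lceil\sqrt{20/\varepsilon}\,\rceil$ and $r=96h^2k^7$. By Fact 3.1, the balls of radius $\beta r$ have padding $r$. Membership in $H_B$ supplies the distribution $\mu_B$. Apply Theorem 4.2 with $\xi=0$. ∎

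The same cuts approximate the network-wide version of the hull that the LNC describe for one line.

**Corollary 4.4.** *In Theorem 4.3, the vector $W$ of the relaxed point is within $5\varepsilon D$, in every bus and line entry, of the convex hull of the voltage products of global profiles satisfying (1a)–(1c).*

*Proof.* The derivative of $V_iV_j^*$ with respect to the shrinking parameter has modulus at most $8D$. In particular, all admissible products lie within $8D$ of $1$.

Let $X$ be the product in the solution selected by $i$. If its region does not contain $j$, put $X=W_{ij}$. Then $\mathbb EX=W_{ij}$. The rounded product differs from $X$ by at most $8\eta D$ when $i$ is regular, and by at most $16D$ always. By (12), its mean is within $88\eta D\le5\varepsilon D$ of $W_{ij}$. ∎

### 4.5 Impact on Model Size and Optimality Gap

For computation, assume that the data are rational. Assume also that $c_i$ can be minimized in polynomial time over the intersection of $G_i$ with an axis-parallel square. This holds for boxes with quadratic or piecewise linear costs.

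**Theorem 4.5.** *Consider a network satisfying (A1) and (A2), given with a drawing that has at most $\chi$ crossings per line. For $0<\varepsilon<1$, one can construct in time*
$$(n\kappa/\varepsilon)^{O\left((\chi+1)h^2\varepsilon^{-7/2}\right)}$$
*a linear program with the following properties.*

1. *Its value is at most $\mathrm{OPT}$. In particular, if it is infeasible, then so is Model 1.*
2. *Every feasible point can be rounded to a random operating point with the same expected cost and with $\mathbb E|\Delta_i|\le\varepsilon C_i$ at every bus.*

*The number of arithmetic operations and uniform random numbers used in the rounding obeys the same bound.*

The proof applies Theorem 4.2 to discretized bands and is given in Appendix B.

**Corollary 4.6.** *Let $\mathrm{LB}$ be the value of the relaxation in Theorem 4.3 or Theorem 4.5, under the hypotheses of that theorem.*

1. *Suppose that Model 1 is feasible, and that no load change $\Delta$ lowers its optimal value by more than $\Lambda\sum_i|\Delta_i|$. Then*
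$$0\le\mathrm{OPT}-\mathrm{LB}\le2\varepsilon\Lambda s^{\rm tot}.$$
2. *Suppose that imbalances are priced, meaning that $G_i=Q_i$ and $c_i$ is $\Lambda$-Lipschitz. Then the linear program yields an exactly feasible point of Model 1 with expected cost at most $\mathrm{LB}+2\varepsilon\Lambda s^{\rm tot}$.*

*Proof.* In the first case, every operating point costs at least $\mathrm{OPT}-\Lambda\sum_i|\Delta_i|$. Take expectations. In the second case, replace $S^g_i$ with $S^g_i-\Delta_i=S^d_i+\sum_jS_{ij}$. This lies in $Q_i$ and adds at most $\Lambda|\Delta_i|$ to the cost. ∎

The second case covers the common formulation in which each bus may shed or spill power at a fixed penalty. On a family of such instances with $\mathrm{OPT}\ge\gamma\Lambda s^{\rm tot}$, the relative gap is at most $2\varepsilon/\gamma$. For fixed $\gamma$, $h$, and $\chi$, and polynomially bounded $\kappa$, any fixed relative gap can therefore be certified in randomized polynomial time.

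### 4.6 Connections to Previous Work

The closest result for AC-OPF is that of Bienstock and Muñoz [8]. For bounded treewidth, they obtain a small violation in every constraint, with size polynomial in $1/\varepsilon$. Theorem 4.5 allows unbounded treewidth and keeps all operating limits exact. In exchange, it controls the balance equations only in expectation, and it is exponential in a power of $1/\varepsilon$. Appendix B follows their use of tree decompositions and partial sums. We know of no earlier approximation scheme for AC-OPF on planar networks of unbounded treewidth.

Shifted bands are due to Baker [14], and local relaxations are known to approximate discrete problems on planar graphs [15]. Mezei, Wrochna, and Živný [16] allow certain hard constraints over a fixed finite domain by blending solutions across overlaps. Here the angles have unbounded range. Proposition 5.1 shows that solving the pieces independently does not suffice.

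Mixing two gradients by a sawtooth is the classical lamination construction of the calculus of variations [17]. The new part of Lemma 4.1 is its randomized iteration with growing amplitudes, which handles arbitrary mixtures on arbitrary graphs. Theorem 4.2 also resembles the duality gap estimates of Aubin and Ekeland [18]. Those estimates are useful when there are few coupling constraints compared with blocks, whereas here the tie lines can far outnumber the areas.

## 5 Worst-Case Evaluation

The first result shows that the model intersection of [1] is essential. The SDP constraint cannot take the place of the angle variables.

**Proposition 5.1.** *There is a constant $c>0$ such that, for every radius $r\ge1$, some planar instance satisfying (A1) and (A2) with $h=4$ has both of the following properties.*

1. *The SDP relaxation has a feasible point $(W,S^g)$ whose restriction to every ball of radius $r$ is a convex combination of local solutions.*
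2. *Every operating point has $\sum_i|\Delta_i|\ge c\sum_iC_i$.*

The proof is in Appendix C. The next result concerns the parameters.

**Proposition 5.2.** *Consider instances satisfying (A1) and (A2), with priced imbalances, $\Lambda=1$, and polynomially bounded $\kappa$.*

1. *For some fixed $\varepsilon>0$, approximating $\mathrm{OPT}$ within $\varepsilon s^{\rm tot}$ is NP-hard when $h=1$ and crossings are unrestricted.*
2. *The same holds when $\chi=1$ and $h$ is unrestricted.*
3. *For $\chi=h=1$, no algorithm achieves this accuracy in time polynomial in $n$ and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$.*
4. *On planar networks with $h=1$, Model 2 with balls of radius $r$ can have gap $s^{\rm tot}/(2r+3)$.*

*Proof.* Given a graph, fix $v=1$ and $S^d=0$. Make each edge a *unit line*, with $Y=-\mathbf i$, PAD interval $[-\pi/3,\pi/3]$, and rating $1$. Then $S_{ij}=\sin\theta_{ij}+\mathbf i(1-\cos\theta_{ij})$.

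Let $c_i(S)=|\Im S-u_i/2|$, where $u_i$ counts the unit lines at $i$. By concavity of the cosine, a profile costs
$$\sum_E(2\cos\theta_{ij}-1)\ \ge\ \sum_E\big(1-3|\theta_{ij}|/\pi\big).$$
Color bus $i$ by the parity of $\lfloor3\theta_i/\pi+U\rfloor$, with $U$ uniform on $[0,1)$. The right-hand side is the expected number of uncut edges. Conversely, a profile with values in $\{0,\pi/3\}$ costs exactly its number of uncut edges. Hence $\mathrm{OPT}=|E|-\mathrm{MaxCut}$. Item 1 follows because Max-Cut is APX-hard on cubic graphs [19].

For item 2, draw the graph and subdivide its edges until each line has at most one crossing. Keep one unit line in each original edge. Give each of the other $q$ lines $Y=-\mathbf i$, PAD interval $[-b,b]$, and rating $b$, where $b=1/(4q)$. Each such line lowers the cost by at most $b^2$, and the coloring cuts it with probability at most $b$. The optimum and the total rating thus change by at most $1/2$.

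For item 3, subdivide each edge into an odd number of unit lines instead. This preserves the least number of uncut edges. An accuracy $\varepsilon<1/(2s^{\rm tot})$ then determines Max-Cut exactly.

For item 4, take a cycle of $2r+3$ unit lines, so that $\mathrm{OPT}=1$. Every ball is a path. On it, independent differences $\pm\pi/3$ give local solutions of cost zero. Their means agree across balls, with $\theta=0$, $W_{ij}=1/2$, and $S^g_i=\mathbf i$. ∎

## 6 Conclusion

On planar networks satisfying (A1) and (A2) with bounded $h$, local cuts reach any fixed accuracy in the loads at a radius that does not grow with the network. The only long-range information they need is carried by the linear angle variables of the QC model. When load changes have a bounded price, the optimality gap per unit of line rating tends to zero with the radius.

Three questions remain. The worst-case error at radius $r$ lies between order $r^{-1}$ and order $r^{-2/7}$, and the true rate is unknown. The dependence on $h$ is shown to be necessary only when lines cross. Finally, the treatment of thermal limits uses the common lower voltage bound and the simple line model, so transformers and unequal lower bounds need a further argument.

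## Appendix A. Analysis of Shrinking

For $0\le x\le\pi/4$, concavity of the sine and the bound $x\cos x\ge\frac34\sin x$ give
$$\sin((1-\eta)x)\le\sin x-\eta x\cos x\le(1-\tfrac34\eta)\sin x.$$
Shrinking also lowers both magnitudes and multiplies their difference by $1-\eta$. The first bound of Lemma 2.1 now follows from (2).

For the second bound, write $\theta=\theta_{ij}$ and $v_i(t)=1+t(v_i-1)$ for $0\le t\le1$. The flow along this path is $S(t)=Y_{ij}^*v_i(t)f(t)$, where
$$f(t)=t(v_i-v_j)+v_j(t)\big(1-e^{\mathbf it\theta}\big).$$
Put $a=|f(1)|$. By (2), each of $|f(t)|$, $|v_i-v_j|$, and $|1-e^{\mathbf it\theta}|$ is at most $a$, and $|\theta|\le9a/8$. Since $v_j\le2$, we get $|f'(t)|\le a+a+9a/4$. Therefore
$$\Big|\frac{dS}{dt}\Big|\le\tfrac{21}4|Y_{ij}|v_ia\le6s^u_{ij}.$$
Integrating over $[1-\eta,1]$ completes the proof. ∎

## Appendix B. Derivation of the Linear Program

Let $\zeta=\varepsilon/22$ and $\tau=\zeta\min\ell_{ij}/54$. Let $k=\lceil\sqrt{40/\varepsilon}\,\rceil$ and $r=96h^2k^7$. The regions are the bands of $2r$ layers from Section 3.

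**Discrete solutions.** Restrict $v_i-1$ and $\theta_i$ to multiples of $\tau$, with $|\theta_i|\le nD$. Cover $Q_i$ by squares of side $\zeta C_i$, and restrict $S^g_i$ to one cheapest point of $G_i$ in each square that meets $G_i$.

Round each flow $S_{ij}$ to a point $\hat S_{ij}$ of the square lattice of spacing $\zeta C_i/\deg(i)$, with error at most that spacing. A *discrete solution* on a band satisfies (1a)–(1d) and, at each interior bus,
$$\Big|S^g_i-S^d_i-\sum_j\hat S_{ij}\Big|\le10\zeta C_i.\tag{13}$$
It is thus a local solution of tolerance $11\zeta=\varepsilon/2$.

**Validity.** Take a feasible point of Model 1 and shift one angle to zero. Shrink the point by $\zeta$, and round $v$ and $\theta$ down to the grid.

Shrinking leaves slack $\zeta\ell_{ij}$ in (1b), and rounding uses less than $\tau$ of it. The partial derivatives of $S_{ij}$ in $v_i$, $v_j$, and $\theta_{ij}$ have moduli at most $6|Y_{ij}|$, $2|Y_{ij}|$, and $4|Y_{ij}|$. By (6), rounding changes a flow by at most $12|Y_{ij}|\tau\le\zeta s^u_{ij}/4$. By Lemma 2.1, the new flows have modulus at most $(1-\zeta/2)s^u_{ij}$ and lie within $7\zeta s^u_{ij}$ of the old ones.

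Move $S^g_i$ to the chosen point of its square. This changes it by at most $2\zeta C_i$ and does not raise the cost. The errors in (13) add up to at most $(7+2+1)\zeta C_i$.

We have obtained one global assignment, of no greater cost, that is a discrete solution on every band. It has slack in (1b) and (1c), so these constraints can be tested conservatively in finite precision without losing it.

**Formulation.** By Fact 3.2, each band has a tree decomposition with bags of size at most $w=12(\chi+1)r$. Duplicate nodes so that the tree is rooted and binary, and each line is assigned to its own node whose bag contains both ends.

For each node and each interior bus $i$ in its bag, add a variable for the sum of $\hat S_{ij}$ over the lines assigned to that subtree. Place this variable in the bags of the node and its parent. Each sum is determined within one bag by the sums of the children and at most one line. Impose (13) at the highest node containing $i$. Every constraint now lies in a bag of $O(w)$ variables, and each variable takes $(n\kappa/\varepsilon)^{O(1)}$ values.

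For each bag, introduce a probability distribution on the assignments that satisfy its constraints. Require adjacent bags to have the same marginal on their intersection. Sampling from the root downward then produces a distribution $\mu_B$ of discrete solutions with these marginals. This is the standard junction tree construction [20].

Finally, require the means of $\theta_i$ and $c_i(S^g_i)$ in every band containing $i$ to equal common variables $\bar\theta_i$ and $\bar z_i$. Minimize $\sum_i\bar z_i$. This linear program has size $(n\kappa/\varepsilon)^{O(w)}$, and the validity argument proves item 1 of Theorem 4.5.

**Rounding.** Every line lies in a band, so $\bar\theta$ satisfies (1b). Theorem 4.2 with $\xi=\varepsilon/2$ gives item 2. Since $\operatorname{Var}\theta_i\le n^2D^2$ and $T\ge D$, folding needs at most $2n^2$ samples per area. The remaining steps are shortest-path computations and arithmetic. ∎

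## Appendix C. Derivation of Proposition 5.1

**The instance.** Take a grid with $2M$ rows and $M^2$ horizontal edges in each row, where $M$ is large. Split each edge into two lines by a *middle bus*, and orient all lines rightward or downward. Fix $v=1$, and let all loads and costs be zero. Give each line $Y=-\mathbf i$, rating $1$, and PAD interval $[-\pi/12,\pi/3]$. We may take $D=\pi/3$ and $h=4$.

Assign the target $\alpha_e=\pi/6$ to each vertical edge, and $\alpha_e=\pi/6+\pi t/(24M)$ to each horizontal edge in row $t$. Put $\tau=10^{-3}$. The grid buses have $G_i=Q_i$. At the middle bus of $e$, let $G_i$ be the square of half-side $4\tau$ centered at $2\mathbf i(1-\cos\alpha_e)$.

If the two lines of $e$ have angle differences $x$ and $y$, then its middle bus injects
$$S=\mathbf i\big(2-e^{-\mathbf ix}-e^{\mathbf iy}\big),\qquad |2\mathbf i-S|=2\cos\tfrac{x+y}2.\tag{14}$$

**The local cuts hold.** On a ball $B$ of radius $r$, freeze the horizontal targets at their value in a row that meets the ball. The frozen targets are the line differences of an angle profile $\theta^B$. Add independent noise, uniform on $[-\tau/2,\tau/2]$, at each bus.

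For large $M$, every line difference is within $2\tau$ of its true target. By (14), every outcome is then a local solution. The mean of each line product is $\lambda$ times its value at $\theta^B$, where
$$\lambda=\Big(\frac{\sin(\tau/2)}{\tau/2}\Big)^2<1.$$

The functions $1$, $\cos\theta_{ij}$, and $\sin\theta_{ij}$ are linearly independent on every open set. Hence this mean is an interior point of the convex hull of the line products of the outcomes. Changing $\theta^B$ only rotates each complex coordinate, and the balls have finitely many shapes. The distance from the mean to the boundary of the hull is therefore bounded below independently of $M$.

For large $M$, it follows that the values $W_{ii}=1$ and $W_{ij}=\lambda e^{\mathbf i\alpha_e}$ lie in the hull of every ball. Define $S^g$ from $W$ by the balance equations, which are linear in $W$. Every bus is interior to some ball, so all the convex bus and line constraints hold.

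**The SDP constraint holds.** Tile the grid by $b\times b$ blocks, and freeze the targets in each block. Form the block-diagonal matrix whose blocks are the resulting matrices $VV^*$. Averaging over all shifts of the tiling gives $X\succeq0$ with unit diagonal and
$$|X_{ij}-e^{\mathbf i\alpha_e}|=O(1/b+b/M)\quad\text{on every line.}$$
Take $\lambda X+(1-\lambda)I$ and correct its line entries to $\lambda e^{\mathbf i\alpha_e}$. Each row has at most four corrections. If $b$ and then $M$ are large, their moduli sum to at most $1-\lambda$. The corrected matrix is positive semidefinite by diagonal dominance. This proves item 1.

**Every operating point is far from feasible.** For $u\in[-\pi/12,\pi/3]$ and $\alpha\in[\pi/6,\pi/4]$,
$$|2\cos u-2\cos\alpha|=4\sin\tfrac{u+\alpha}2\,\big|\sin\tfrac{u-\alpha}2\big|\ge\tfrac19|2u-2\alpha|.$$
By (14), the middle bus $i$ of each edge $e$ therefore satisfies
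$$|x+y-2\alpha_e|\le9(|\Delta_i|+6\tau).$$

The sums of $2\alpha_e$ along rows $t$ and $t+M$ differ by $\pi M^2/12$. The actual angle drops along these rows differ by at most $4\pi M/3$, because their ends are joined by two vertical paths of $2M$ lines each. Summing over the middle buses of the two rows gives
$$9\sum|\Delta_i|\ge\Big(\frac\pi{12}-108\tau\Big)M^2-\frac{4\pi M}3.$$
For large $M$, the sum is at least $M^2/100$. There are $M$ disjoint pairs of rows, and $\sum_iC_i=O(M^3)$. This proves item 2. ∎
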